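# Idempotent Node Computations in Message Passing Algorithms: Minimum Latency at Asymptotically Minimum Complexity for Almost All Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A degree-$n$ node of a message passing algorithm computes $n$ outgoing messages, each combining all incoming messages but one. The usual structures use every input exactly once per output, and they trade complexity against latency. We show that this tradeoff disappears to first order, for almost all $n$, when the operation is associative, commutative and idempotent and subtrees may overlap. The main example is the minimum in min-sum decoding.

For two-input operations and latency at most $\tau$, let $s=2^\tau-n+2$. We prove that the lowest complexity is $3n-7+\Theta(1+n/\sqrt s)$ whenever $s\ge\log^3 n$. Hence $(3+o(1))n$ operations suffice at the minimum latency for almost all $n$. Over a finite alphabet, even arbitrary two-input lookup tables cannot go below $3n-6$. For multi-input operations with any fixed complexity and latency factors, we prove a dichotomy: circuits built from the operation of a commutative monoid attain linear complexity at the minimum latency for almost all $n$ if and only if the operation is idempotent.

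## I. Introduction

Message passing on a factor graph underlies many inference and decoding algorithms [4], including the min-sum decoder for low-density parity-check codes [5]. These algorithms repeat one local task. A node receives $x_1,\dots,x_n$ and returns

$$y_j=\bigoplus_{i\ne j}x_i,\qquad j\in[n]=\{1,\dots,n\},$$

where $\oplus$ is associative and commutative. An implementation is judged by its complexity, which counts operations, and by its latency, which measures the longest path.

He, Cai and Zhou [2] studied two-input *structures*, in which $y_j$ is the root of a tree that contains each $x_i$, $i\ne j$, exactly once. The lowest complexity is $3n-6$, a value also known from additive circuits [6], [7], and attaining it takes latency about $2\log n$. The lowest latency is $h(n)=\lceil\log(n-1)\rceil$, and attaining it takes complexity $n\log(n-1)$ when $n-1$ is a power of two.

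Lu, He and Tang [1] passed to multi-input operations. They gave one class of structures for low complexity and another, of complexity $\Theta(n\log n)$, for the lowest latency. They left the tradeoff as future work. Recently, Lu, He, Tang and Ma [3] obtained two-input structures of complexity $(3+2^{1-r})n+o(n)$ and latency $h(n)+r$ for each fixed $r\ge1$. They also obtained leading coefficients between 5 and 6 at latency $h(n)$ for $n\le\frac78 2^{h(n)}$.

The motivating operation in [2] is the minimum, for which using an input twice does no harm. For example, let $n=\beta^2$ with $\beta$ a power of two, and place the inputs in a $\beta\times\beta$ grid. Then

$$y_j=\min\{\text{minimum outside the row of }x_j,\ \text{minimum outside the column of }x_j\}.$$

The row and column minima cost fewer than $2n$ operations, their $2\beta$ complements cost $O(\beta\log\beta)$, and the outputs cost $n$. The total is $3n+o(n)$, and the latency is $\log n+1$. No structure in the sense of [1]–[3] works this way, because the two operands overlap.

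This paper determines how much overlap can gain. In the two-input case, let $C(n,\tau)$ be the lowest complexity of a circuit of $\oplus$-nodes with latency at most $\tau$, for idempotent $\oplus$. Write $\Delta=C(n,\tau)-(3n-6)$ and $s=2^\tau-n+2$. Our results are as follows.

- **Two-input operations (Theorems 2 and 4).** For all $n\ge3$ and $\tau\ge h(n)$,
$$\Omega\Big(\frac n{\sqrt s}+\frac{n\log n}{s}\Big)\le\Delta+1\le O\Big(1+\frac n{\sqrt s}+\frac{n\log n\,\log^2(2s)}{s}\Big).$$
Thus $\Delta+1=\Theta(1+n/\sqrt s)$ if $s\ge\log^3n$ or $\tau>h(n)$. At latency $h(n)+r$ with $r\ge1$, the excess $2^{1-r}n$ of [3] is replaced by $\Delta+1=\Theta(1+\sqrt{n/2^r})$. At latency $h(n)$, the complexity is $(3+o(1))n$ for almost all $n$.

- **Multi-input operations (Theorems 1 and 3, Corollary 1).** For any fixed complexity and latency factors, an idempotent operation can be implemented at the minimum latency with complexity $O(n)$ for almost all $n$. For every non-idempotent commutative monoid, this is impossible with circuits of $\oplus$-nodes.

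- **Arbitrary lookup tables (Theorem 5).** For a finite commutative monoid that is not a group, $3n-6$ nodes are necessary even if each node is an arbitrary two-input table on the message alphabet.

As in [1]–[3], fan-out is unrestricted. The results are asymptotic, and we claim no gain at small degrees. In a min-sum check node, the constructions apply to the magnitudes and not to the signs.

Several ingredients come from earlier work. The grid is Adleman's device for the threshold-2 function (see [9]), whose monotone complexity Sergeev showed to be $2n+\Theta(\sqrt n)$ [8]. Separating indices by their digits is a classical covering of the complement of the identity matrix [10], and we share its branches as in the usual decoder circuit [11]. Input pairing, and the idea of merging local results into an early branch, appear in [3]. Our rank argument extends those of [1], [2]. The main new steps are to fit the overlaps into the few spare leaves of a minimum-latency tree, and to describe the shape of every circuit whose complexity is close to $3n-6$.

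Section II fixes notation, and Section III defines overlapping structures. Section IV gives the constructions, and Section V proves the lower bounds. Section VI treats lookup tables, and Section VII concludes.

## II. Preliminaries

Logarithms have base two unless indicated. "Almost all $n$" means a set of integers of density one. Unless stated otherwise, $n\ge3$.

### A. Graphs

Fix $m\ge2$, complexity factors $0<c_2\le\dots\le c_m$ and latency factors $0<l_2\le\dots\le l_m$. Implied constants depend only on these parameters. The *two-input case* is $m=2$ and $c_2=l_2=1$, with integer $\tau$.

A *circuit* is a directed acyclic graph, with parallel edges allowed, whose sources are $x_1,\dots,x_n$. Every other node is a *computation node* with between 2 and $m$ operands. There are designated outputs $y_1,\dots,y_n$, and every node reaches at least one of them.

A node with $k$ operands has cost $c_k$ and delay $l_k$. The *complexity* of a circuit is its total cost. The *latency* $\ell(v)$ of a node is the largest total delay of a path ending at $v$, and the latency of the circuit is $\max_j\ell(y_j)$. Define

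$$I(v)=\{i: x_i\text{ reaches }v\},\qquad U(v)=\{j: v\text{ reaches }y_j\}.$$

We call $I(v)$ the *support* of $v$.

Our constructions also use *blank* operands, which have empty support. At the end, blank operands are deleted, a node left with one operand becomes a wire, and unused nodes are removed. This increases neither complexity nor latency.

### B. Trees

A directed rooted tree (DRT) has its edges directed toward the root, and each of its internal nodes has between 2 and $m$ children. Following [1], it is *isomorphic* if all nodes of the same depth have the same number of children.

Let $N(\tau)$ be the largest number of leaves of a DRT of latency at most $\tau$. Considering the root gives

$$N(\tau)=\max\big(\{1\}\cup\{kN(\tau-l_k):l_k\le\tau\}\big).$$

So $N(\tau)$ is attained by an isomorphic DRT. In the two-input case, $N(\tau)=2^\tau$. The *slack* of $(n,\tau)$ is

$$s=N(\tau)-n+2 .$$

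The *unfolding* of a node $v$ is the DRT obtained by duplicating shared nodes. Its number of leaves, denoted by $f(v)$, is the number of paths from inputs to $v$.

## III. Overlapping Structures for Node Computation

Messages belong to a commutative monoid $(Q,\oplus)$ with identity $e$ and $|Q|\ge2$. Until Section VI, every computation node applies $\oplus$ to its operands. The operation is *idempotent* if $q\oplus q=q$ for all $q\in Q$.

**Definition 1.** An *overlapping structure* is a circuit with $I(y_j)=[n]\setminus\{j\}$ for every $j$. We denote by $C(n,\tau)$ the lowest complexity of an overlapping structure of latency at most $\tau$. In the two-input case, $\Delta(n,\tau)=C(n,\tau)-(3n-6)$.

For idempotent $\oplus$, a node $v$ computes $\bigoplus_{i\in I(v)}x_i$. The overlapping structures are then exactly the circuits that compute the outgoing messages. The structures of [1]–[3] additionally require each input–output path to be unique.

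In an overlapping structure, every node satisfies

$$I(v)\cap U(v)=\emptyset. \tag{1}$$

In particular, outputs have no outgoing edges.

**Lemma 1.** *An overlapping structure of latency at most $\tau$ exists iff $s\ge1$. In that case, $C(n,\tau)=O(N\log N)$ with $N=N(\tau)$.*

*Proof.* The unfolding of $y_j$ gives $n-1\le f(y_j)\le N$. Conversely, [1, Construction 5 and Theorem 4] turns an isomorphic DRT with $N$ leaves into a structure of the same latency with $N+1$ inputs and $N+1$ nodes per level. Make the surplus inputs blank and discard their outputs. ∎

## IV. Cell-Based and Grid-Based Structures

This section proves the upper bounds. Section IV-A shows how a few blank positions in a tree can serve many outputs. Section IV-B uses this to obtain linear complexity with multi-input nodes. Section IV-C combines it with grids to reach the leading coefficient 3.

### A. Sharing Blank Slots

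Let $D$ be an isomorphic DRT of height $\eta$, and let $1\le k\le\eta$. The nodes of $D$ at distance $k$ from the leaves are called *slots*. Let $w$ be the number of leaves under a slot.

Take the level of smallest depth that has at least $k$ nodes. It has $k'$ nodes, where $k\le k'<mk$. The subtrees rooted there are called *branches*. We assume that there are at least $k'$ slots, so that every slot lies in a branch.

Fix $\lambda\ge0$. A *filling* assigns to each slot either a blank or an existing node whose latency is at most $\lambda$ plus the latency of the slot's subtree. To *build* the filling is to add the part of $D$ above the slots. Once a filling is built, a filling that differs from it in one slot can be built with at most $\eta$ new nodes.

**Lemma 2.** *Suppose a filling with a blank slot in every branch has been built, and let $b$ be its root. Let $z_1,\dots,z_w$ be blanks or existing nodes of latency at most $\lambda$. Then $O(w+k\eta)$ new nodes suffice to obtain, for all $p\in[w]$, a node of latency at most $\lambda+\ell(D)$ with support*

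$$I(b)\cup\bigcup_{q\ne p}I(z_q).$$

*Proof.* Index the $z$'s by the leaves of a slot's subtree, that is, by strings $p=(p_1,\dots,p_k)$ with $p_i\in[a_i]$. Here $a_1,\dots,a_k$ are the numbers of children from the top level down. For $i\in[k]$ and $a\in[a_i]$, let

$$H_{i,a}=\bigoplus_{q:\,q_i\ne a}z_q .$$

To compute these, first build the slot's subtree on the $z$'s, which takes fewer than $w$ nodes. For each $(i,a)$, blank the nodes of depth $i$ whose last digit is $a$, and rebuild the at most $2a_1\cdots a_{i-1}$ nodes of smaller depth. The total is at most $w+2\sum_i a_1\cdots a_i\le5w$. Every $H_{i,a}$ is early enough to fill a slot.

Assign the $k$ digits to distinct branches. For each $(i,a)$, make a version of the branch of digit $i$ with $H_{i,a}$ in its blank slot. This takes at most $mk\eta$ nodes.

For a string $p$, choose version $p_i$ of the branch of digit $i$ for every $i$, and complete the top of $D$. The root has the required support, because $q\ne p$ iff $q_i\ne p_i$ for some $i$.

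It remains to count the nodes above the branches. There are none if $k=1$. If $k\ge2$, spread the digits evenly over the children of the root, so that each child receives at most $\lceil k/2\rceil$ of them. The root has $w$ versions. Each of the fewer than $mk$ other nodes above the branches has at most $w/2^{\lfloor k/2\rfloor}$ versions. The total is $O(w)$. ∎

### B. Linear Complexity with Multi-Input Nodes

We now split the inputs into cells that fit into slots, and apply Lemma 2 to each cell.

**Construction 1.** Let $D$ have $N$ leaves, let $k$ satisfy $k'w\le N-n$, and set $\lambda=0$.

*Step 1:* Partition the inputs into $\lceil n/w\rceil$ *cells* of size $w$, padding the last cell with blanks. Compute the sum of each cell with a copy of a slot's subtree.

*Step 2:* Reserve one blank slot in each branch. Put the cell sums into the other slots, and build this filling.

*Step 3:* For each cell, blank its slot and apply Lemma 2 to its $w$ inputs. Return the resulting nodes as the outputs of that cell.

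Step 2 is possible because $N-k'w\ge n$. The result is an overlapping structure of latency at most $\ell(D)$.

**Theorem 1.** *For any fixed $m$ and factors, and all $(n,\tau)$ with $s\ge1$,*

$$C(n,\tau)=O\Big(n+\frac{n\log n\,\log^2(2s)}{s}\Big).$$

*Proof.* Let $D$ be an isomorphic DRT with $N=N(\tau)$ leaves and latency at most $\tau$. Suppose first that $N\le2mn$, so that $\eta=O(\log n)$. If $N-n<m$, the claim follows from Lemma 1.

Otherwise $k=1$ is admissible in Construction 1. Take the largest admissible $k$, which is less than $\eta$. Increasing $k$ by one multiplies $k'w$ by at most $m^2$, so $k'w=\Theta(s)$. Hence $w=\Omega(s/k)$ and $k=O(\log(2s))$. The number of nodes is

$$O\big(N+\lceil n/w\rceil(w+k\eta)\big)=O\big(n+nk^2\eta/s\big).$$

If $N>2mn$, apply the same argument to the smallest subtree of $D$ that has at least $2n$ leaves. This gives complexity $O(n)$. ∎

### C. Complexity Close to $3n$ with Two-Input Nodes

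In this subsection, we work in the two-input case and write $N=2^\tau$. We apply Lemma 2 to the rows and columns of grids, so that its cost becomes a lower-order term.

**Construction 2.** Let $k\ge1$, let $k'$ be the least power of two with $k'\ge k$, and let $\beta=k'2^k$. Assume $4\beta^2\le N-n$. Let $D$ be the perfect binary tree with $N/(2\beta)$ leaves, and set $\lambda=\log\beta$.

*Step 1:* Arrange the inputs in $\lceil n/\beta^2\rceil$ grids of size $\beta\times\beta$, padded with blanks. In each grid, group the rows into $k'$ cells of $2^k$ rows, and do the same for the columns. Compute all row, column and cell sums with perfect trees.

*Step 2:* Take two copies $D_1,D_2$ of $D$, and reserve two blank slots in every branch. Put the row-cell sums into the other slots, keeping each grid within one copy. Build both fillings. Let $X_a$ be the support of the root of $D_a$.

*Step 3:* For each row cell of a grid in $D_a$, blank its slot and apply Lemma 2 to its row sums. Each row $\rho$ gets a node $A_\rho$ with support $X_a\setminus\rho$.

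*Step 4:* For each column cell of a grid $G$ in $D_a$, start from the filling of $D_{3-a}$. Put the other $k'-1$ column-cell sums of $G$ into reserved slots of distinct branches, and apply Lemma 2 to the column sums of the cell. Each column $\gamma$ gets a node $B_\gamma$ with support $X_{3-a}\cup(G\setminus\gamma)$.

*Step 5:* If $x_j$ lies in row $\rho$ and column $\gamma$, return $y_j=A_\rho\oplus B_\gamma$.

**Lemma 3.** *Construction 2 returns an overlapping structure of latency at most $\tau$. If $N\le8n$, its complexity is at most $3n+O(n/\beta+nk^2\tau/\beta^2)$.*

*Proof.* Each of the $k'$ branches of $D$ has $N/(2\beta^2)\ge2$ slots, and a grid occupies $k'$ slots. The two copies can therefore hold $N/\beta^2-4\ge\lceil n/\beta^2\rceil$ grids, as Step 2 requires.

The support of $y_j$ omits exactly $\rho\cap\gamma=\{j\}$. The nodes $A_\rho$ and $B_\gamma$ have latency at most $\log\beta+\ell(D)=\tau-1$.

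The row sums, column sums and outputs take at most $3n$ nodes. The cell sums and Step 2 take $O(n/\beta)$ nodes. There are $O(nk'/\beta^2)$ cells, and each takes $O(2^k+k\tau)$ nodes in Step 3 or Step 4. Adding these counts proves the bound. ∎

**Theorem 2.** *In the two-input case, for all $n\ge3$ and $\tau\ge h(n)$,*

$$\Delta(n,\tau)=O\Big(1+\frac n{\sqrt s}+\frac{n\log n\,\log^2(2s)}{s}\Big).$$

*Proof.* Suppose $N\le8n$. If $N-n<16$, use Lemma 1. Otherwise, take the largest $k$ with $4\beta^2\le N-n$. Increasing $k$ by one multiplies $\beta$ by at most 4. So $\beta^2=\Theta(s)$ and $k=O(\log(2s))$, and Lemma 3 gives the claim.

For $N>8n$, we use the pairing step of [3]. Replace $\lfloor n/2\rfloor$ disjoint pairs of inputs by their sums, and solve the smaller problem. If $z$ is the output for the pair $\{i,j\}$, return $y_i=z\oplus x_j$ and $y_j=z\oplus x_i$. This costs three nodes per pair and two layers, so

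$$\Delta(n,\tau)\le\Delta(\lceil n/2\rceil,\tau-2),$$

where $\Delta(2,\cdot)=0$. Repeat while the current parameters satisfy $n\ge3$ and $N>8n$.

Suppose this stops after $t$ rounds, at $n'=\lceil n/2^t\rceil$ and $N'=N/4^t$. If $n'=2$, we are done. Otherwise $3n'<N'\le8n'$ and $n'\le 2n/2^t$. The first case then gives

$$\Delta=O(\sqrt{n'})=O(n'/\sqrt{N'})=O(n/\sqrt N).$$

Since $s\le N$, the theorem follows. ∎

## V. Lower Bounds on the Complexity

Section V-A gives a rank bound, which also shows that idempotence is necessary. Section V-B describes two-input overlapping structures with small $\Delta$. Section V-C uses this description to show that the term $n/\sqrt s$ in Theorem 2 cannot be improved.

### A. A Rank Bound for Multi-Input Nodes

For a circuit, let $M$ be the matrix whose entry $M_{ji}$ counts the paths from $x_i$ to $y_j$. Let $\mathbf J$ be the all-one matrix and $\mathbf I$ the identity matrix.

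**Lemma 4.** *Consider a circuit of latency at most $\tau$ with $I(y_j)\supseteq[n]\setminus\{j\}$ for all $j$.*

*(a) Every node satisfies $|I(v)|\ge f(v)-(s-1)$. The values of $f$ at two operands of the same node differ by at most $s-1$.*

*(b) If $\theta\ge s$ and $2m\theta<n-1$, then at least $\operatorname{rank}M$ computation nodes satisfy $\theta<f(v)\le2m\theta$. The rank may be taken over any field.*

*Proof.* (a) The unfolding of an output has at most $n-2+s$ leaves and at least $n-1$ distinct labels. So each of its subtrees has at most $s-1$ repeated leaves.

Replacing one occurrence of an operand by a copy of a sibling keeps the latency at most $\tau$. This replacement can therefore add at most $s-1$ leaves.

(b) If $f(v)>2m\theta$, then some operand of $v$ has $f>2\theta$. By (a), every operand has $f>\theta$. Expand $y_j$ into operands until every term has $f\le2m\theta$. This writes row $j$ of $M$ as a sum of path-count vectors of nodes in the stated range. These vectors therefore span a space containing all rows of $M$. ∎

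**Theorem 3.** *Let $s\ge1$ and $L=\lfloor\log_{2m}((n-2)/s)\rfloor\ge0$.*

*(a) $C(n,\tau)\ge c_2(n/s-1)L$.*

*(b) If $\oplus$ is not idempotent, then every circuit of $\oplus$-nodes that computes the outgoing messages with latency at most $\tau$ has complexity at least $c_2(n-1)L$.*

*Proof.* Apply Lemma 4(b) with $\theta=s(2m)^i$ for $0\le i<L$. The ranges are disjoint, so it suffices to bound the rank.

(a) Each row of $\mathbf J-M$ has a 1 on the diagonal and at most $s-1$ other nonzero entries. Order $[n]$ at random, and keep $j$ if it precedes all other nonzero positions of row $j$. The kept indices give a triangular submatrix with unit diagonal, and their expected number is at least $n/s$. Hence $\operatorname{rank}M\ge n/s-1$.

(b) Take $q$ with $q\oplus q\ne q$, and write $aq$ for the sum of $a$ copies of $q$. Set one input to $q$ and all others to $e$. This shows that every entry $a$ of $M+\mathbf I$ satisfies $aq=q$, and in particular $a\ge1$.

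The positive solutions of $aq=q$ are either $a=1$ alone, or the integers $a\equiv1\pmod\pi$ for some $\pi\ge2$. In both cases, $M\equiv\mathbf J-\mathbf I$ modulo some prime. Over that prime field, $\operatorname{rank}M\ge n-1$. ∎

**Corollary 1.** *Fix $m$ and the factors. Minimum-latency circuits of $\oplus$-nodes with complexity $O(n)$ exist for almost all $n$ iff $\oplus$ is idempotent.*

*Proof.* Every value $N(\tau)$ is a product of integers between 2 and $m$, so only $O(\log^{m-1}x)$ values lie below $2x$. Thus all but $O(\log^{m+1}x)$ integers $n\le x$ have $s\ge\log^2n$ at their minimum latency. For idempotent $\oplus$, Theorem 1 gives complexity $O(n)$ for these $n$.

Now let $\oplus$ be non-idempotent, and fix a small $\varepsilon>0$. The union of the intervals $[(1-\varepsilon)N(\tau),N(\tau)]$ has positive upper density. For large $n$ in this union, Theorem 3(b) forces complexity $\Omega(n\log(1/\varepsilon))$ at the minimum latency. Since $\varepsilon$ is arbitrary, no linear bound holds on a set of density one. ∎

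### B. Two-Input Structures with Small Excess

For the rest of this section, fix a two-input overlapping structure of latency at most $\tau$ and complexity $3n-6+\Delta$, and put $N=2^\tau$. Lemma 5 recasts the elimination argument of [2] as a monotone count on index sets. Lemma 6 describes the structure outside a set on which this count has stopped growing.

For $K\subseteq[n]$, a node $v$ *sees* $K$ if $I(v)\cap K\ne\emptyset$, and it *serves* $K$ if $U(v)\cap K\ne\emptyset$. By (1), no node both sees and serves the same index. A computation node is *$K$-active* if it serves $K$ and both of its operands see $K$. Let $a(K)$ be the number of such nodes, and let

$$\operatorname{ex}(K)=a(K)-3|K|+6 .$$

Throughout, $|K|\ge2$. For $j\notin K$, the nodes that become active when $j$ is added to $K$ are of two kinds:

- An *exit* for $(K,j)$ serves $j$ but not $K$, and both of its operands see $K$.
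- An *entry* for $(K,j)$ serves $K$, both of its operands see $K\cup\{j\}$, and at least one operand does not see $K$.

If $v$ sees $K$, the *chain* of $v$ starts at $v$ and moves to the operand that sees $K$, for as long as exactly one operand does. It ends at an input or at a node whose operands both see $K$. Consider any path into $v$ all of whose nodes see $K$. Traced backward, it must follow the chain of $v$ until the path or the chain ends.

**Lemma 5.** *Every pair $(K,j)$ has at least one exit and at least two entries. Consequently, $\operatorname{ex}$ is nondecreasing and $0\le\operatorname{ex}(K)\le\Delta$.*

*Proof.* Every node on the chain of $y_j$ has support containing $K$. It is therefore not an input and does not serve $K$. So the chain ends at an exit.

For $k\in K$, the first node that sees $K$ on any path from $x_j$ to $y_k$ is an entry. This entry sees some $k'\in K$. The entry obtained from a path to $y_{k'}$ serves $k'$, so it is a different node by (1).

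Finally, $\operatorname{ex}(K)\ge0$ when $|K|=2$, and $\operatorname{ex}([n])=\Delta$. ∎

Call $K$ *closed* if adding at most three indices never increases $\operatorname{ex}$. By repeatedly adding indices that increase it, we can extend any $K_0$ with $|K_0|\ge 2$ to a closed set $K$ with

$$|K|\le|K_0|+3\Delta,\qquad a(K)\le3|K|-6+\Delta. \tag{2}$$

By Lemma 5, a closed set has the following property.

**(★)** If $|J|\le2$ and $j\notin K\cup J$, then $(K\cup J,j)$ has exactly one exit and exactly two entries.

Let $K$ be closed. The unique exit for $(K,j)$ is called the *hub* of $j$, and it is the end of the chain of $y_j$. A hub is an exit for every index that it serves. Hence the sets $U(o)$, taken over all hubs $o$, partition $[n]\setminus K$.

A node that both sees and serves $K$ is called a *core node*. Follow a path from a core node to some $y_k$ with $k\in K$, up to the next $K$-active node if there is one. This shows that the core node lies on the chain of an operand of a $K$-active node, or on the chain of $y_k$. So the core nodes are covered by at most

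$$P=2a(K)+|K|$$

chains, which we call *core chains*. Along a chain, supports are nested and latencies are distinct.

**Lemma 6.** *Let $K$ be closed and let $o$ be a hub.*

*(a) $I(o)=[n]\setminus U(o)$, and both operands of $o$ are core nodes.*

*(b) $|U(o)|\le2^{\tau-\ell(o)}$.*

*Proof.* (a) Fix $j\in U(o)$, and let $i\notin K\cup U(o)$. Let $g$ be the first node that sees $K$ on any given path from $x_i$ to $y_j$. One operand of $g$ sees $i$ but not $K$, and the other sees $K$. In particular, $g\ne o$.

We claim that $g$ is a core node. Otherwise, both $g$ and $o$ would be exits for $(K\cup\{i\},j)$, contrary to (★).

No node on the chain of $y_j$ is a core node, so the path from $g$ to $y_j$ passes through $o$. Hence $i\in I(o)$. Since also $K\subseteq I(o)$, property (1) gives $I(o)=[n]\setminus U(o)$.

Suppose an operand $v$ of $o$ is not a core node. It sees $K$ but does not serve $K$, so it is not an input. If both operands of $v$ saw $K$, then $v$ would be a second exit for $(K,j)$. So one operand does not see $K$. Take $i$ in its support. Then $i\notin K\cup U(o)$, and $v$ is the first node that sees $K$ on a path from $x_i$ to $y_j$. By the claim, $v$ is a core node, a contradiction.

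(b) The chains of the outputs $y_j$, $j\in U(o)$, form a tree that starts at $o$ and has these outputs as leaves. Its depth is at most $\tau-\ell(o)$. It suffices to show that it never branches three ways.

Suppose that, after renaming indices, the chains of $y_1,y_2,y_3$ leave a common node $v$ in three different directions. The node $v$ serves $1,2,3$, so it sees none of them. Let $R_i$ be the part of the chain of $y_i$ strictly after $v$. A node of $R_i$ does not serve $K$. It does not serve the other two indices either, because it does not lie on their chains.

Consider the first node of $R_3$ that sees 1 and the first node of $R_3$ that sees 2. Both are exits for $(K\cup\{1,2\},3)$, so by (★) they are the same node $g_3$. The operand of $g_3$ outside the chain thus sees 1 and 2, but not $K$.

Descend from this operand to a node $z_3$ that sees both 1 and 2 while neither of its operands does. The node $z_3$ sees neither $K$ nor 3. It must serve $K$, since otherwise it would be a second exit for $(K\cup\{1,2\},3)$.

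In the same way, we obtain $g_1$ on $R_1$ and a node $z_1$ that sees 2 and 3, sees neither $K$ nor 1, and serves $K$. The following nodes are then entries for $(K\cup\{1\},2)$:

1. the node $g_1$;
2. the node $z_3$;
3. the first node that sees $K\cup\{1\}$ on a path from $x_2$ through $z_1$ to an output $y_k$ with $k\in K$.

The first does not serve $K$, while the other two do. The third sees 3, while the second does not. So the three entries are distinct, which contradicts (★). ∎

**Lemma 7.** *There is a two-element set $K_*$ such that, for every closed $K\supseteq K_*$, all hubs satisfy $|U(o)|\le n/2$, and hence $|I(o)|\ge n/2$.*

*Proof.* Choose a tree of directed paths from $x_1$ to $y_2,\dots,y_n$. Let $v$ be a deepest node of this tree with more than $n/2$ outputs in its subtree, and let $y_k$ be one of these outputs. Put $K_*=\{1,k\}$.

Every path from $x_1$ to an output served by a hub $o$ passes through $o$. If $|U(o)|>n/2$, then $o$ lies on the tree path from $x_1$ to $v$. It would then serve $k\in K$, which no hub does. ∎

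### C. The Lowest Complexity for a Given Latency

Lemma 6 reduces the problem to counting pairs of core nodes. When the slack is small, we also use the fact that the operands of an output can overlap only slightly. The next lemma measures this restriction.

**Lemma 8.** *Let a simple graph have $t$ vertices and $E$ edges, with distinct edge labels from $[n]$. Suppose each vertex $u$ has a set $I(u)$ such that every edge $j=uv$ satisfies*

$$I(u)\cup I(v)=[n]\setminus\{j\},\qquad |I(u)\cap I(v)|\le s-1 .$$

*Then $E\le16t\sqrt s$.*

*Proof.* Assume $E>0$. For an edge $j$, let $F_j$ be the set of edges $uv$ with $j\in I(u)\cap I(v)$. Since $\sum_j|F_j|\le(s-1)E$, at least half of the edges satisfy $|F_j|\le2s-2$.

Among these edges, take a bipartite subgraph with at least $E/4$ edges. Repeatedly deleting vertices of degree below $d=E/(4t)$ leaves a nonempty subgraph $H$ of minimum degree at least $d$. Let its sides be $V_1$ and $V_2$. From now on, we work in $H$.

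For an edge $j$, put

$$W_j=\{u\in V_1:j\in I(u)\}\cup\{v\in V_2:j\notin I(v)\}.$$

An edge leaves $W_j$ iff it is $j$ or belongs to $F_j$. So at most $2s$ edges leave $W_j$. Moreover, $j$ is the only one of them that meets an endpoint of $j$.

Suppose $d\ge4\sqrt s$. Choose a smallest vertex set $W$ such that $|W|>d/2$ and at most $4s$ edges leave $W$. Such a set exists, since the whole vertex set qualifies.

Call a vertex of $W$ *good* if fewer than $d/2$ of its edges leave $W$. At most $8s/d\le d/2$ vertices of $W$ are not good. So there is a good vertex $u$. It has more than $d/2$ neighbours in $W$, and hence a good neighbour $v$.

Let $j=uv$. The set $W_j$ splits $W$ into two parts. One part contains $u$ and all its neighbours in $W$ except $v$. The other contains $v$ and all its neighbours in $W$ except $u$. So both parts have more than $d/2$ vertices.

The numbers of edges leaving the two parts add up to at most $4s+2\cdot2s$. One part therefore has at most $4s$ leaving edges, which contradicts the choice of $W$. Hence $d<4\sqrt s$. ∎

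**Theorem 4.** *In the two-input case, for all $n\ge3$ and $\tau\ge h(n)$, we have $\Delta(n,\tau)\ge0$ and*

$$\Delta(n,\tau)+1=\Omega\Big(\frac n{\sqrt s}+\frac{n\log n}{s}\Big).$$

*Proof.* Take a structure of the lowest complexity. Lemma 5 gives $\Delta\ge0$, so we may assume that $n$ is large. Extend $K_*$ to a closed set $K$. By (2),

$$|K|\le3\Delta+2,\qquad P\le23\Delta+2 .$$

We first prove the term $n/\sqrt s$ in two cases.

*Case 1: $s\ge n/10$.* By Lemma 7, every hub $o$ has an operand $u$ with $|I(u)|\ge n/4$. Associate with $o$ this core node $u$ and a core chain that contains the other operand.

Two hubs with the same associated pair would have nested supports. This is impossible, because by Lemma 6(a) the complements of their supports are disjoint and nonempty.

By Lemma 6(b), $|U(o)|\le2^{\tau-\ell(u)-1}$. Also, $2^{\ell(u)}\ge n/4$. Since latencies along a chain are distinct, the sum of $2^{\tau-\ell(u)-1}$ over all such $u$ on one core chain is at most $4N/n$. Therefore

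$$n-|K|=\sum_o|U(o)|\le\frac{4P^2N}{n}.$$

As $N\le11s$, this gives $\Delta+1=\Omega(n/\sqrt s)$.

*Case 2: $s<n/10$.* Now $N<1.1n$. By Lemmas 6 and 7, every hub has $|U(o)|\le N/|I(o)|<3$. So $|I(o)|\ge n-2>N/2$, which forces $\ell(o)=\tau$. Thus the hub of every $j\notin K$ is $y_j$ itself.

The operands of such a $y_j$ are core nodes. Their supports have size at most $N/2$, and hence at least $n-1-N/2>N/4$. So both have latency exactly $\tau-1$. A core chain contains at most one node of this latency, so there are at most $P$ such operands in all.

Join the two operands of $y_j$ by an edge labelled $j$, for each $j\notin K$. The graph is simple, because the two operands are distinct and different outputs have different supports. The supports at the ends of an edge share at most $N-(n-1)=s-1$ indices. Lemma 8 gives

$$n-|K|\le16P\sqrt s,$$

and again $\Delta+1=\Omega(n/\sqrt s)$.

*The term $n\log n/s$.* This term is dominated by the previous one unless $s<\log^2n$, so assume this inequality. By Lemma 1, the structure has $O(n\log n)$ nodes. Random sampling and a union bound give a set $K_0\supseteq K_*$ of size $O(\sqrt n\log n)$ that meets every support of size at least $\sqrt n$. Extend $K_0$ to a closed set $K$. By (2),

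$$a(K)=O(\Delta+\sqrt n\log n).$$

Consider a node $v$ with $4\sqrt n<f(v)<n/2$. By Lemma 4(a), both operands of $v$ have supports of size at least $\sqrt n$, so both see $K$. If $v$ did not serve $K$, it would be a hub with $|I(v)|<n/2$, contrary to Lemma 7. So $v$ is $K$-active.

The interval $(4\sqrt n,n/2)$ contains $\Omega(\log n)$ disjoint ranges $(\theta,4\theta]$. By Lemma 4(b) and the rank bound in the proof of Theorem 3(a), each range contains the $f$-values of at least $n/s-1$ nodes. Hence $a(K)=\Omega(n\log n/s)$. Since $\sqrt n\log n=o(n\log n/s)$, the theorem follows. ∎

**Corollary 2.** *In the two-input case, let $\tau\ge h(n)$. If $s\ge\log^3n$ or $\tau>h(n)$, then*

$$C(n,\tau)=3n-7+\Theta\big(1+n/\sqrt s\big).$$

*Moreover, $C(n,h(n))=(3+o(1))n$ for almost all $n$.*

*Proof.* If $\tau>h(n)$, then $s\ge n$. Under either hypothesis, $\log n\,\log^2(2s)=O(\sqrt s)$, so Theorems 2 and 4 match. At $\tau=h(n)$, only $O(\tau^3)$ of the $2^{\tau-1}$ possible values of $n$ have $s<\log^3n$. ∎

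## VI. Arbitrary Two-Input Lookup Tables

This section shows that the coefficient 3 cannot be lowered by using other operations. Each computation node may now apply its own map $Q\times Q\to Q$. The proof uses gate elimination [9]. The theorem covers every finite idempotent monoid with $|Q|\ge2$.

**Theorem 5.** *Let $Q$ be a finite commutative monoid that is not a group. Every circuit of two-input lookup tables on $Q$ that computes $y_1,\dots,y_n$ has at least $3n-6$ computation nodes and latency at least $h(n)$.*

*Proof.* The latency bound holds because $y_j$ depends on $n-1$ inputs.

Say that a node *delivers* a function if the value of the node determines that function. Let $y_0=x_1\oplus\dots\oplus x_n$. Let $A_n$ be the least number of computation nodes needed to deliver $y_1,\dots,y_n$, and let $B_n$ be the least number needed to deliver $y_0$ as well. We use three facts.

1. A computation node that is determined by one earlier node can be deleted, by changing the tables of its successors.
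2. Each $y_j$ maps onto the finite set $Q$. So a node that delivers $y_j$ equals $y_j$ up to a permutation of $Q$.
3. A finite monoid that is not a group is not cancellative. So $(x_1,y_0)$ does not determine $y_1$.

Let $n\ge3$, and take a smallest circuit for either problem. Its first computation node $g$ has two distinct inputs as operands, say $x_1$ and $x_2$. One of them, say $x_1$, feeds a second node. Otherwise, with all other inputs set to $e$, the value of $g$ would determine $(y_2,y_1)=(x_1,x_2)$, which is impossible.

Setting $x_1=e$ lets us delete every node that $x_1$ feeds, and it turns $y_1$ into the total of the remaining inputs. Hence

$$A_n\ge B_{n-1}+2 .$$

We next prove $B_n\ge B_{n-1}+3$. This is immediate if $x_1$ or $x_2$ feeds three nodes, so assume that each feeds at most two. Let $v_j$ be a node that delivers $y_j$. These are distinct computation nodes.

We may assume that the operands of $v_0$ are not $x_1$ and $v_1$. Indeed, suppose they are. If $x_2$ fed only $g$, then $v_1$ would depend on $x_1,x_2$ only through $g$. Then $g$ would determine $x_2$ and so be a permutation of it, contrary to minimality. Thus $x_2$ feeds two nodes, and we exchange the roles of $x_1$ and $x_2$.

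Now set $x_1=e$. Delete the two nodes $g$ and $g'$ that it feeds, replacing each by its other operand. The nodes that now stand for $v_0$ and $v_1$ both deliver the total of $n-1\ge2$ inputs. So neither is $x_2$, the node that replaced $g$.

They could therefore coincide only if one of $v_0,v_1$ were $g'$ and the other were its operand. The case $g'=v_0$ was excluded above, and the case $g'=v_1$ contradicts Fact 3. So they are distinct, and by Facts 1 and 2 the later one can be deleted. This proves $B_n\ge B_{n-1}+3$.

Since $B_2=1$, we obtain $B_n\ge3n-5$ and $A_n\ge3n-6$. ∎

## VII. Conclusion

We have studied node computations in which an idempotent operation allows subtrees to overlap. With two-input nodes, the excess over $3n-7$ is of order $1+n/\sqrt s$ at every latency above the minimum, and also at the minimum latency when $s\ge\log^3n$. For finite alphabets and almost all degrees, a single circuit is therefore latency-optimal and asymptotically complexity-optimal among all circuits of two-input lookup tables. With multi-input $\oplus$-nodes, idempotence is exactly the property that permits linear complexity at the minimum latency for almost all degrees.

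Two questions remain open. For $s<\log^3n$, our bounds can differ by a factor of order $\log^2(2s)$, which is at most of order $(\log\log n)^2$. We also do not know whether the lower bound on the excess holds for arbitrary lookup tables.
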